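# GLEIPNIR: Near-Linear Gaussian Process Regression with Derivatives and its Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes can be conditioned on gradients and on differential equations, but such observations can destroy the screening effect on which provably fast solvers rely. We show that screening is not needed. Consider an RBF kernel, a Matérn kernel or any other scale mixture of Gaussians, and $N$ arbitrary linear differential observations of bounded signal-to-noise ratio at arbitrary points of $\mathbb R^d$. We prove that the far-field blocks of the inverse covariance matrix have numerical rank at most $N^{(d-1)/(d+2)}$ up to logarithmic factors, and that this exponent is sharp. We then give a deterministic algorithm that computes the posterior means, the posterior variances and the marginal likelihood in $N+N^{\omega(d-1)/(d+2)}$ operations up to logarithmic factors, where $\omega$ is the matrix multiplication exponent. Accuracy and lengthscale enter only through the logarithms, so the cost is near-linear for $d\le3$. Finally, under a standard hypothesis on cycle detection, we prove a lower bound of the same form with $2$ in place of $\omega$. It excludes near-linear time for every $d\geq5$.

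## 1 Introduction

Derivatives of a Gaussian process (GP) are jointly Gaussian with its values, so they can serve as data (Solak et al., 2003). This is used to map magnetic fields from gradient measurements (Solin et al., 2018), to infer parameters of dynamical systems (Angelis et al., 2020) and to solve partial differential equations (Chen et al., 2023). Dense linear algebra needs $O(N^3)$ operations for $N$ observations. One would like a method that is deterministic, has exponentially decaying error, and takes close to linear time on every data set.

**Scaling standard GP regression.** Random and deterministic Fourier features replace the kernel by one of rank $M$ (Rahimi and Recht, 2007; Mutný and Krause, 2018; Barnett et al., 2023). The rank grows polynomially with the inverse lengthscale, and for rough kernels also with the inverse error.

Hierarchical direct solvers avoid a global rank. They work well on the line (Ambikasaran et al., 2016). In higher dimensions, their linear cost rests on the assumption that certain intermediate blocks have small rank (Ambikasaran and Darve, 2014; Minden et al., 2017). Nested dissection needs no such assumption, but costs $N^{\omega(d-1)/d}$ on a grid (George, 1973). For Green's functions of elliptic operators, Angleitner et al. (2021) bound the block ranks of the inverse kernel matrix. Schäfer et al. (2021a,b) obtain near-linear algorithms for such kernels on homogeneous point sets by proving exponential screening.

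**Scaling GP regression with derivatives.** Eriksson et al. (2018) use iterative solvers and stochastic estimators. Angelis et al. (2020) give deterministic guarantees for the RBF kernel on an interval. Their method, SLEIPNIR, costs $O(NM^2+M^3)$, with $M$ at least of order $l^{-2}$ at lengthscale $l$.

The closest result to ours is due to Chen et al. (2023), who extend the near-linear sparse Cholesky factorization to derivative measurements. They need a Green's function kernel, homogeneous points and enough observations of the function itself. Without such observations their guarantee does not apply, and their experiments show no screening.

This failure is real. A line of gradient observations carries the level of the function over a long distance, and many such lines can run side by side. Our starting point is that noise makes these lines expensive. A line that is $R$ lengthscales long needs about $R^3$ observations, and only $R^{d-1}$ lines fit into a cube of side $R$. This suggests that $N=R^{d+2}$ observations create at most $N^{(d-1)/(d+2)}$ long-range channels. We prove this for every design and every choice of derivatives.

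**Contributions:** We

- prove a sharp bound on the far-field rank of the inverse covariance matrix under derivative observations (Theorem 2),
- construct a deterministic solver, GLEIPNIR, whose cost is controlled by that bound and is near-linear for $d\le3$ at bounded signal-to-noise ratio (Theorem 3),
- prove a conditional lower bound in fixed dimension, which shows that $d=4$ is critical (Theorem 4).

Earlier hardness results for kernel regression let the dimension grow with $N$ (Backurs et al., 2017). Our results are theoretical, and we make no attempt to optimize the logarithmic factors.

## 2 Background

### 2.1 Scale Mixtures of Gaussians

The dimension $d$ and the maximal derivative order $s$ are fixed throughout. We consider kernels

$$k(x-x')=\int_{[0,\infty)}e^{-t|x-x'|^2}\,\mu(dt),\qquad \mu\ge0,\qquad \int(1+t)^s\,\mu(dt)<\infty .$$

By Schoenberg (1938), these mixtures are exactly the continuous isotropic kernels that are positive definite in every dimension. The moment condition makes derivatives of order $s$ observable. Examples are the RBF kernel, the rational quadratic kernel and the Matérn kernels of any smoothness $\nu>s$.

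### 2.2 Gaussian Process Regression with Derivatives

Let $f$ be a centered GP with kernel $k$. We observe

$$y_i=\mathcal L_if+\xi_i,\qquad \mathcal L_if=\sum_{|\alpha|\le s}c_{i\alpha}\,\partial^\alpha f(x_i),\qquad i=1,\dots,N,$$

with independent standard Gaussian $\xi_i$. Other noise levels are absorbed into the coefficients. The sites $x_i\in[0,1)^d$ are arbitrary and may repeat. Put

$$K_{ii'}=\operatorname{Cov}(\mathcal L_if,\mathcal L_{i'}f),\qquad A=I+K .$$

Let $S\geq1$ be an upper bound on the signal-to-noise ratios $K_{ii}$ of the single observations. Even for $S=1$, the condition number of $A$ can be of order $N$.

The *regression problem* is to compute, within additive error $\epsilon$,

- the posterior mean and variance of each of up to $N$ test functionals of the same form as the $\mathcal L_i$, and
- the log marginal likelihood $-\frac12\left(y^TA^{-1}y+\log\det A+N\log2\pi\right)$.

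Let $q\le1$ be a lower bound on the distance between distinct sites, test sites included. Let $L$ be an integer, larger than a suitable constant, such that $e^L$ bounds $N$, $1/\epsilon$, $1/q$, all data, all coefficients and $\int(1+t)^s\mu(dt)$. The notation $\tilde O$ hides a factor $L^{O(1)}$. Constants depend only on $d$ and $s$ unless stated otherwise.

### 2.3 Cost Model

We count arithmetic operations, comparisons and square roots. Let $\omega>2$ be any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.38$ (Coppersmith and Winograd, 1990).

Inversion of positive definite matrices and QR factorization have the same cost (Schönhage, 1972). A symmetric matrix of norm at most one can be diagonalized deterministically, with backward error and loss of orthogonality at most $\delta$, in $O(n^\omega\log n+n^2\operatorname{polylog}(n/\delta))$ operations (Sobczyk, 2025).

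The kernel is accessed through the pieces $k_l$ defined below. We assume that their derivatives can be evaluated in time polynomial in $L$, the order and the number of digits. For the three examples above, these derivatives are explicit or are one-dimensional integrals of explicit analytic functions.

## 3 Local Elimination for Derivative Information

### 3.1 Multilevel Feature Expansion

We start from an expansion of the type used in the fast multipole method (Greengard and Rokhlin, 1987). Set

$$p=L^3,\qquad J=\lceil\log_2(2\sqrt d/q)\rceil=O(L),\qquad h_l=2^{l-J}\quad(0\le l\le J).$$

A quantity is *negligible* if it is at most $e^{O(L)}2^{-p}$.

A *box of level $l$* is a dyadic cube of side $h_l$ that contains a site. A box of level $0$ contains exactly one site. The distance between two boxes is the maximum-norm distance between their centers. A block matrix has *range* $b$ if its blocks vanish between boxes at distance larger than $b$. For a box $Q$ of level $l$, let $Q^*$ be the union of the level-$l$ boxes within distance $4p^2h_l$ of $Q$.

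Split $[0,\infty)$ into

$$I_0=[h_0^{-2},\infty),\qquad I_l=[h_l^{-2},4h_l^{-2})\quad(0<l<J),\qquad I_J=[0,4).$$

Restricting $\mu$ to $I_l$ gives a kernel $k_l$ and a matrix $K_l$. Put $A_j=I+K_0+\dots+K_j$, so that $A_J=A$.

Let $\Phi_l$ be block diagonal over the boxes of level $l$. For a box with center $c$, the block has entries $\mathcal L_i\big[((x-c)/h_l)^\alpha\big]$, where $x_i$ lies in the box and $\alpha\in\{0,\dots,p-1\}^d$. Re-expanding polynomials shows that $\operatorname{im}\Phi_{l+1}\subset\operatorname{im}\Phi_l$.

**Lemma 1.**

(i) *For each $l$, one can compute in $\tilde O(N)$ operations a symmetric matrix $C_l$ of range $2ph_l$ such that $\|K_l-\Phi_lC_l\Phi_l^T\|$ is negligible.*

(ii) *For each $l<J$, there is an operator $B_l:L^2(I_l\times\mathbb R^d,\mu\otimes dw)\to\mathbb R^N$ such that $\|K_l-B_lB_l^T\|$ is negligible. Its $i$-th row vanishes where $|w-x_i|_\infty>ph_l$. The rows belonging to one box of level $l$ span a space of dimension at most $p^d$.*

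The proof is in Appendix A. We write $\tilde A_j=I+\sum_{l\le j}\Phi_lC_l\Phi_l^T$ and $\tilde A=\tilde A_J$.

### 3.2 GLEIPNIR

The algorithm moves from fine to coarse boxes. In each box, it removes those combinations of unknowns that nearby equations already determine. It keeps all equations that involve the remaining unknowns, so the reduced systems are overdetermined. This is what lets us bound their sizes without any assumption on intermediate Schur complements.

At level $j$, the remaining unknowns and equations are described by matrices $V_j$ and $O_j$. Both have orthonormal columns and are block diagonal over the boxes of level $j$. We store only

$$M_j=O_j^T\tilde A_jV_j,\qquad V_j^T\Phi_j,\qquad O_j^T\Phi_j .$$

Initially, $V_0=O_0$ is the orthonormal factor in a blockwise thin QR factorization of $\Phi_0$. Put $\eta=2^{-p/2}$. For $j=0,\dots,J-1$, perform four steps.

1. **Protect the coarse features.** In each box, choose an orthogonal projector of corank at most $p^d$ that annihilates the block of $O_j^T\Phi_j$. Call the resulting block diagonal projector $\Pi_j$. Among the unknowns of each box $Q$, choose a subspace $\mathcal N_Q$ of codimension at most $p^d$ that is orthogonal to the columns of $V_j^T\Phi_j$.

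2. **Find the locally determined unknowns.** Let $M_Q=1_{Q^*}\Pi_jM_j$, and consider on $\mathcal N_Q$ the quadratic form
$$F_Q(z)=\min_v\left(|v|^2+\eta^{-2}|M_Q^Tv-z|^2\right)=z^T(M_Q^TM_Q+\eta^2I)^{-1}z. \tag{1}$$
Let the columns of $Z_Q$ be its orthonormal eigenvectors with eigenvalue at most $3$. Set
$$T_j=\sum_QZ_QZ_Q^T(M_Q^TM_Q+\eta^2I)^{-1}M_Q^T .$$

3. **Keep the other unknowns.** Let $R_j$ be block diagonal, with an orthonormal basis of the orthogonal complement of $\operatorname{im}Z_Q$ in box $Q$. Set $V_{j+1}=V_jR_j$.

4. **Compress the equations.** In each box, take a thin QR factorization of the nonzero columns of the corresponding block row of $[\,M_jR_j,\ O_j^T\Phi_j\,]$. Collect the orthonormal factors in a block diagonal matrix $U_j$, and set $O_{j+1}=O_jU_j$. Then
$$M_{j+1}=U_j^TM_jR_j+(O_{j+1}^T\Phi_{j+1})\,C_{j+1}\,(V_{j+1}^T\Phi_{j+1})^T .$$

Finally, let $X_J$ be the pseudoinverse of $M_J$. The output is the implicit representation

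$$X_j=T_j+R_jX_{j+1}U_j^T(I-M_jT_j),\qquad A^{-1}\approx I-V_0V_0^T+V_0X_0V_0^T . \tag{2}$$

## 4 Theoretical Results

All three results are governed by the function

$$r(n)=\min\left\{n^{\frac{d-1}{d}},\ (nS)^{\frac{d-1}{d+2}}\right\}.$$

The first term is the familiar size of a separator. The second is the gain due to noise.

### 4.1 Rank Bounds for GPR with Derivatives

**Theorem 2.** *Let $\mathcal Q$ be an axis-parallel cube of side at most one, and let the concentric cube $2\mathcal Q$ contain $n$ observations. Then the block of $A^{-1}$ with rows in $\mathcal Q$ and columns outside $2\mathcal Q$ is within $\epsilon$, in operator norm, of a matrix of rank $\tilde O(r(n))$.*

*Conversely, let $d\ge2$ and $S\geq1$. For the RBF kernel with value and gradient observations, there are instances with arbitrarily large $n$ in which this block has $r(n)/(\log n)^{O(1)}$ singular values of size at least $n^{-O(1)}$.*

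The upper bound is proved in Appendix B and the converse in Appendix D.

### 4.2 GLEIPNIR Bounds

**Theorem 3.** *For every kernel, design and family of observations as in Section 2, the regression problem can be solved deterministically in*

$$\tilde O\left(N\max_{1\le n\le N}\frac{r(n)^\omega}{n}\right)$$

*operations. In particular, if $S=\tilde O(1)$, the cost is*

$$\tilde O\left(N+N^{\omega\frac{d-1}{d+2}}\right),$$

*which is $\tilde O(N)$ for $d\le3$.*

The proof is in Appendix C. For $d=1$, the cost is near-linear for every $S$. For $d=2,3$ and general $S$, it is $\tilde O(NS^{(\omega(d-1)-d)/2})$. Classical matrix multiplication suffices for $d\le2$, while the statements for $d=3$ use $\omega\le5/2$.

No ellipticity or regularity of the coefficients $c_{i\alpha}$ is assumed. The theorem therefore covers gradients without values, directional derivatives, and noisy collocation of any linear differential equation. It also holds for a fixed number of independent processes that are mixed by the observations, because their expansions in Lemma 1 can be concatenated.

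### 4.3 Lower Bounds

The *cycle hypothesis* states that for every $\delta>0$ there is a $\kappa$ such that no algorithm decides in time $O(m^{2-\delta})$ whether a directed graph with $m$ edges has a cycle of length $\kappa$ (Lincoln et al., 2018; Ancona et al., 2019).

**Theorem 4.** *Fix $d\ge3$, $\sigma\ge0$ and $\beta\geq 1$, and put*

$$\theta=\min\left\{\frac{d-1}{d},\ (1+\sigma)\frac{d-1}{d+2}\right\}.$$

*Consider the RBF kernel with value and gradient observations and $S\le N^\sigma$. Suppose that the log marginal likelihood, or all posterior variances, can be computed in time $\tilde O(N^\beta)$. Then, for every fixed $\kappa\geq3$, directed $\kappa$-cycles can be detected in time $m^{\beta/\theta}(\log m)^{O(1)}$. Hence the cycle hypothesis implies $\beta\ge2\theta$.*

The proof is in Appendix D. The reduction is deterministic and uses numbers with polylogarithmically many digits, so it applies both in our cost model and on a word RAM.

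Table 1 collects the resulting exponents of $N$. Every upper bound meets its lower bound as $\omega\to2$.

| Dimension | Bounded $S$, upper | Bounded $S$, lower | Any $S$, upper | Any $S$, lower |
|---|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ | $1$ |
| $2$ | $1$ | $1$ | $\omega/2$ | $1$ |
| $3$ | $1$ | $1$ | $2\omega/3$ | $4/3$ |
| $4$ | $\omega/2$ | $1$ | $3\omega/4$ | $3/2$ |
| $d\ge5$ | $\omega\frac{d-1}{d+2}$ | $2\frac{d-1}{d+2}$ | $\omega\frac{d-1}{d}$ | $2\frac{d-1}{d}$ |

*Table 1: Exponents for the regression problem. Lower bounds above one assume the cycle hypothesis.*

The hard instances observe gradients without the accompanying values, and they require accuracy $\exp(-(\log N)^{O(1)})$. The lower bound thus concerns methods with exponentially decaying error. It says nothing about the posterior mean alone, for which randomized coordinate descent needs only $\tilde O(NS)$ coordinate updates (Leventhal and Lewis, 2010).

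## 5 Conclusion

Derivative observations create long-range dependence, but at bounded signal-to-noise ratio its rank grows only like $N^{(d-1)/(d+2)}$. This makes deterministic, high-accuracy inference possible in near-linear time up to dimension three, for arbitrary designs and lengthscales. Under the cycle hypothesis, it is impossible from dimension five on.

The gap between $2$ and $\omega$ remains open, and with it the critical case $d=4$. A practical implementation would also need much smaller neighborhoods and polynomial degrees than those used in our proofs.

## Appendix A. Kernel Approximation Error Bounds

**Proof of Lemma 1.** Define $\varphi(x)\in L^2(I_l\times\mathbb R^d)$ by

$$\varphi(x)(t,w)=(4t/\pi)^{d/4}e^{-2t|x-w|^2}.$$

An atom of $\mu$ at zero is represented by one additional constant coordinate. A Gaussian integral gives $\langle\varphi(x),\varphi(x')\rangle=k_l(x-x')$.

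*Truncation.* Let $Q$ be a box of level $l$ with center $c$. For $l<J$, let $\varphi_Q$ be $\varphi$ multiplied by the indicator of $|w-c|_\infty\le(p-1)h_l$. For $l=J$, let $\varphi_Q=\varphi$. Since $t\ge h_l^{-2}$ when $l<J$, a Gaussian tail bound gives

$$\|\partial^\alpha(\varphi-\varphi_Q)(x)\|^2\le Ce^Le^{-(p-2)^2}\qquad(x\in Q,\ |\alpha|\le s).$$

*Polynomial approximation.* For $l\ge1$, we have $t<4h_l^{-2}$. Both $\varphi$ and $\varphi_Q$ are then entire, and

$$\|\varphi_Q(x+\mathrm iv)\|^2\le\|\varphi(x+\mathrm iv)\|^2=\int_{I_l}e^{4t|v|^2}\mu(dt)\le Ce^L$$

on the polydisc of radius $2h_l$ around $c$. Let $P_Q$ denote Taylor expansion at $c$ to degree $p-1$ in each variable. By Cauchy's estimates, $P_Q$ reproduces both functions on $Q$, with their derivatives up to order $s$, within $Ce^Lh_l^{-s}2^{-p}$. This is negligible.

For $l=0$, let $P_Q$ be Taylor expansion to order $s$ at the only site of $Q$. This does not change any observation.

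*Conclusion.* For (ii), take $\mathcal L_iP_Q\varphi_Q$ as the $i$-th row of $B_l$, where $x_i\in Q$. The support and dimension statements hold by construction. The row differs negligibly from $\mathcal L_i\varphi$, and passing from entries to operator norms costs a factor $N\le e^L$.

For (i), take the Gram matrix of the coefficients of the polynomials $P_Q\varphi$. It is computed from derivatives of $k_l$. If two boxes are more than $2ph_l$ apart, their truncated features have disjoint supports. Their block can therefore be omitted with negligible error. ∎

## Appendix B. Rank Bounds

We first treat the matrices $A_j$, which contain no scales coarser than the box.

**Proposition 5.** *Let $Q$ be a box of level $j<J$, and let $Q^*$ contain $n$ observations. The vectors supported in $Q$ have a subspace of codimension $\tilde O(r(n))$ on which $(I-1_{Q^*})A_j^{-1}$ has negligible norm.*

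As in Bebendorf and Hackbusch (2003), we gain a factor $1/2$ across each of many nested layers. The use of singular values of restriction maps follows Babuška and Lipton (2011). Their arguments rely on ellipticity, which is absent here. We replace it by averaging a flux identity over cuts, in the trace norm.

### B.1 A first-order system

Let $B=[B_0,\dots,B_j]$ and $\hat A=I+BB^T$. Both $\hat A$ and $A_j$ are at least $I$, so their inverses differ negligibly. On the direct sum of $\mathbb R^N$ and the feature spaces, define

$$\mathcal A=\begin{pmatrix}I&B\\-B^T&I\end{pmatrix}.$$

This is the identity plus a skew-adjoint operator, so $\|\mathcal A^{-1}\|\le1$. Moreover, $\mathcal A^{-1}(g,0)=(u,B^Tu)$ with $u=\hat A^{-1}g$.

Every coordinate has a position, namely $x_i$ for an observation and $w$ for a feature. Its *radius* is the maximum-norm distance from that position to the center of $Q$. Write $h=h_j$, and let $\Omega_e$ be the set of coordinates of radius at most

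$$b_e=h+3ph\,e,\qquad e=0,\dots,p .$$

All observations in $\Omega_p$ lie in $Q^*$. Put

$$\mathcal H=\{\mathcal A^{-1}(g,0):\ g\text{ vanishes on }Q^*\}.$$

Let $\mathcal R_e:\mathcal H|_{\Omega_{e+1}}\to\mathcal H|_{\Omega_e}$ be the restriction map, with the $L^2$ norms on both sides. Finally, set $\rho=p\lceil p^{3d+3}r(n)\rceil$.

### B.2 Contraction across one layer

**Lemma 6.** *For $0\le e<p$, the singular value $\sigma_{2\rho}(\mathcal R_e)$ is at most $1/2$.*

**Proof.** We may assume that it is positive. Let $\Psi$ and $\Theta$ hold the first $2\rho$ right and left singular vectors, extended by zero. Then

$$\Sigma:=\Theta^T\Psi=\operatorname{diag}(\sigma_1,\dots,\sigma_{2\rho}).$$

Put $Y=\mathcal A^{-T}\Theta$. In the Hilbert–Schmidt norm, $\|\Psi\|_F^2=2\rho$ and $\|Y\|_F^2\le2\rho$.

*The flux identity.* Take $b\in[b_e+ph,\ b_e+2ph]$, and let $\chi$ be the indicator of radius at most $b$. The commutator splits as

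$$\mathcal A\chi-\chi\mathcal A=\sum_{l\le j}E_l,$$

where $E_l$ contains, up to sign, the entries of $B_l$ and $B_l^T$ that cross the cut. By Lemma 1(ii), the rows and columns of $E_l$ are supported in the shell

$$\Delta_l=\{|\text{radius}-b|\le ph_l\}\subset\Omega_{e+1}.$$

For $\psi\in\mathcal H$, we have $\chi\mathcal A\psi=0$, and hence $\chi\psi=\mathcal A^{-1}\sum_lE_l\psi$. Since $\chi\Theta=\Theta$, it follows that for every such $b$,

$$\Sigma=\sum_{l\le j}Y^TE_l\Psi . \tag{3}$$

*Choice of the cut.* Let $a_l=h/h_l$. If $b$ is uniformly distributed, a given coordinate lies in $\Delta_l$ with probability at most $2/a_l$. Let $n_l$ be the number of observations in $\Delta_l$. By Markov's inequality, each of the bounds

$$n_l\le\frac{pn}{a_l},\qquad\|1_{\Delta_l}Y\|_F^2\le\frac{2p\rho}{a_l},\qquad\|1_{\Delta_l}\Psi\|_F^2\le\frac{2p\rho}{a_l} \tag{4}$$

fails with probability at most $2/p$. As $6(J+1)<p$, we can fix $b$ so that (4) holds for all $l\le j$.

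*The three kinds of levels.* For every $a\ge1$,

$$\min\{a^{d-1},n/a\}\le n^{\frac{d-1}{d}},\qquad\min\{a^{d-1},nS/a^3\}\le(nS)^{\frac{d-1}{d+2}}.$$

So each level falls into at least one of the following cases.

(a) $a_l^{d-1}\le r(n)$. The shell meets $O(p\,(p^2a_l)^{d-1})$ boxes of level $l$. By Lemma 1(ii), each contributes at most $4p^d$ to the rank of $E_l$. Hence $\operatorname{rank}E_l=O(p^{3d-1}r(n))\le\rho/p$.

(b) $n/a_l\le r(n)$. Then $\operatorname{rank}E_l\le2n_l\le2p\,r(n)\le\rho/p$.

(c) $nS/a_l^3\le r(n)$. Each row of $B_l$ has squared norm at most $2S$, so

$$\|E_l\|_F^2\le4Sn_l\le4p\,a_l^2\,r(n).$$

Remove the $\rho/p$ largest singular values of $E_l$. The remainder $E_l'$ is still supported in $\Delta_l$, and $\|E_l'\|\le2p\,a_l\sqrt{r(n)/\rho}$. By (4), its contribution to (3) has trace norm at most

$$\|1_{\Delta_l}Y\|_F\,\|E_l'\|\,\|1_{\Delta_l}\Psi\|_F\le4p^2\rho\sqrt{r(n)/\rho}\le4p^{-3/2}\rho .$$

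There are fewer than $p$ levels. Thus (3) writes $\Sigma$ as a matrix of rank at most $\rho$ plus a matrix of trace norm at most $4p^{-1/2}\rho\le\rho/2$. By the Eckart–Young–Mirsky theorem, $\sigma_{\rho+1}+\dots+\sigma_{2\rho}\le\rho/2$, which gives $\sigma_{2\rho}\le1/2$. ∎

### B.3 Derivation of the bounds

**Proof of Proposition 5.** The matrix $1_Q\hat A^{-1}(I-1_{Q^*})$ is the composition of $\mathcal R_0\cdots\mathcal R_{p-1}$ with two contractions. Singular values satisfy $\sigma_{a+b-1}(XY)\le\sigma_a(X)\sigma_b(Y)$. By Lemma 6, the singular value of this matrix with index $2p\rho$ is therefore at most $2^{-p}$. Transpose, and replace $\hat A$ by $A_j$. ∎

**Proof of the upper bound in Theorem 2.** Let $j$ be the largest level for which $10p^2h_j$ is at most the side of $\mathcal Q$. If there is none, then $\mathcal Q$ contains $\tilde O(1)$ sites. In that case the rows of $K$ in $\mathcal Q$ have rank $\tilde O(1)$, and $A^{-1}=I-KA^{-1}$ gives the claim.

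Otherwise $j<J$, and $\mathcal Q$ meets $\tilde O(1)$ boxes $Q$ of level $j$, each with $Q^*\subset2\mathcal Q$. For $g$ in the subspace of Proposition 5, put $u=1_{Q^*}A_j^{-1}g$. Impose the $\tilde O(1)$ further linear conditions $\Phi_j^Tu=0$.

For $|g|\le1$, the vector $A_ju-g$ is negligible. So is $K_lu$ for $l>j$, by Lemma 1(i). Hence $A^{-1}g-u$ is negligible, and $u$ vanishes outside $2\mathcal Q$. Summing over the boxes and transposing proves the claim. ∎

## Appendix C. Analysis of GLEIPNIR

In Step 2, we diagonalize with error $\eta^4$ and orthonormalize the result. Since $\|F_Q\|\le\eta^{-2}$, this guarantees the only two properties that we use:

- $F_Q(z)\le4|z|^2$ on $\operatorname{im}Z_Q$;
- the codimension of $\operatorname{im}Z_Q$ in $\mathcal N_Q$ is at most the number of eigenvalues of $F_Q$ above $2$.

By Step 4 and induction on $j$,

$$\operatorname{im}\Phi_j\subset\operatorname{im}O_j,\qquad\operatorname{im}(\tilde A_jV_j)\subset\operatorname{im}O_j . \tag{5}$$

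### C.1 Accuracy

Let $\bar M_j=O_j^T\tilde AV_j$. The difference $\bar M_j-M_j$ has the form $(O_j^T\Phi_j)\,W\,(V_j^T\Phi_j)^T$ for some matrix $W$. Step 1 ensures that $T_jO_j^T\Phi_j=0$ and $(V_j^T\Phi_j)^TT_j=0$. Together with Step 4, this gives

$$T_j\bar M_j=T_jM_j,\qquad\bar M_jT_j=M_jT_j,\qquad\bar M_jR_j=U_j\bar M_{j+1}. \tag{6}$$

The minimizer in (1) is $v=M_Q(M_Q^TM_Q+\eta^2I)^{-1}z$. For $z\in\operatorname{im}Z_Q$, it satisfies $|v|\le2|z|$ and $|M_Q^Tv-z|\le2\eta|z|$. Since $M_Q^TM_j=M_Q^TM_Q$, we obtain

$$\|T_j\|\le2\sqrt N,\qquad T_jM_j=I-R_jR_j^T+D_j,\qquad\|D_j\|\le2\eta\sqrt N .$$

Inserting this and (6) into (2) yields

$$X_j\bar M_j-I=R_j(X_{j+1}\bar M_{j+1}-I)R_j^T+(I-R_jX_{j+1}U_j^T\bar M_j)D_j . \tag{7}$$

At the top level, $\bar M_J=M_J$, and (5) gives $|M_Jz|=|\tilde AV_Jz|\ge|z|/2$. Thus $X_JM_J=I$ and $\|X_J\|\le2$.

All $M_j$ and $\bar M_j$ have norm $e^{O(L)}$, and there are $O(L)$ levels. So (2) gives $\|X_j\|\le e^{O(L^2)}$, and (7) gives $\|X_0\bar M_0-I\|\le e^{O(L^2)}\eta$.

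Finally, $\tilde A^{-1}=I-V_0V_0^T+V_0\bar M_0^{-1}V_0^T$. Since $\eta=2^{-L^3/2}$, the representation (2) approximates $A^{-1}$ within $e^{-L^2}$.

### C.2 Cost

**Lemma 7.** *If $Q^*$ contains $n$ observations, the block of $R_j$ in $Q$ has $\tilde O(r(n))$ columns.*

**Proof.** For $z\in\mathcal N_Q$, put $u=1_{Q^*}A_j^{-1}V_jz$ and $v=O_j^Tu$. Then $v$ is supported in $Q^*$, and $|v|\le|z|$.

Require that $V_jz$ lies in the subspace of Proposition 5 and that $\Pi_jv=v$. These are $\tilde O(r(n))$ linear conditions on $z$. Under them, (5) gives

$$M_Q^Tv=M_j^Tv=V_j^T\tilde A_ju,$$

which differs from $z$ by a negligible multiple of $|z|$. By (1), $F_Q(z)\le2|z|^2$ on this subspace. The min–max principle now bounds the number of eigenvalues above $2$. The complement of $\mathcal N_Q$ adds at most $p^d$ columns. ∎

The matrices $M_j$, $T_j$ and $M_jT_j$ have ranges $3ph_j$, $4p^2h_j$ and $5p^2h_j$. For a box $Q$ of level $j$, let $n_Q$ count the observations within distance $Cp^2h_j$ of it, for a large constant $C$.

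By Lemma 7 and Step 4, every matrix handled for $Q$ has $\tilde O(r(n_Q))$ relevant rows and columns. The work for $Q$ is therefore $\tilde O(r(n_Q)^\omega)$. Each observation is counted $\tilde O(1)$ times per level, so

$$\sum_j\sum_Qr(n_Q)^\omega\le\tilde O(N)\max_{1\le n\le N}\frac{r(n)^\omega}{n}. \tag{8}$$

The initial QR factorizations and the neighbor lists cost $\tilde O(N)$.

Within the bound (8), we can apply (2) to a vector by one upward and one downward pass. We can also compute its diagonal. Indeed, the blocks of $X_j$ within distance $6p^2h_j$ depend only on blocks of $X_{j+1}$ within distance

$$(6p^2+5p^2+1)h_j\le6p^2h_{j+1}.$$

These blocks can thus be computed from the top down, with $\tilde O(1)$ block products per box.

### C.3 Proof of Theorem 3

The posterior mean and variance of $\mathcal L_if$ are

$$y_i-(A^{-1}y)_i\qquad\text{and}\qquad1-(A^{-1})_{ii}. \tag{9}$$

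*Test functionals.* For each test functional $\mathcal L$, append the observation $\delta\mathcal L$ with datum zero. By the Gaussian conditioning formulas, this changes the posterior moments of the test functionals by at most $\delta^2e^{O(L)}$. A suitable $\delta=e^{-O(L)}$ makes this change smaller than $\epsilon/2$ and does not increase $S$. Dividing (9) by $\delta$ and $\delta^2$ gives the required moments. The error $e^{-L^2}$ is small enough to survive this division.

*Likelihood.* We already have $y^TA^{-1}y$. For the determinant, use

$$\log\det A=\int_0^1\gamma(u)\,du,\qquad\gamma(u)=\operatorname{tr}K(I+uK)^{-1}=\frac{N-\operatorname{tr}(I+uK)^{-1}}{u}. \tag{10}$$

The function $\gamma$ is holomorphic and bounded by $\operatorname{tr}K\le e^{O(L)}$ on $\operatorname{Re}u>0$. We may therefore discard an initial interval of length $e^{-O(L)}$ and split the rest into $O(L)$ dyadic intervals. On each of them, Gauss–Legendre quadrature converges geometrically at a fixed rate, so $O(L)$ nodes suffice.

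Each node requires the diagonal of $(I+uK)^{-1}$. This is the problem already solved, with observations $\sqrt u\,\mathcal L_i$ and no larger $S$. The total cost is given by (8). ∎

## Appendix D. Lower Bounds

Here $k(z)=e^{-|z|^2}$, and the instances are rescaled to the unit cube at the end. We write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space.

### D.1 Wires

Let $\lambda$ be a large even integer with $\lambda\ge10\log\Lambda$. A *wire* is a connected union of at most $\Lambda$ edges of $\mathbb Z^d$, with up to four marked vertices called *tips*. It carries the following observations.

- At each tip, we observe $f$ with unit noise variance.
- On each edge, we place the $\lambda$ Gauss–Legendre nodes, rounded to $\lambda^2$ bits. At each node, we observe every partial derivative repeatedly, with total precision between $w=\Lambda^2\lambda^{d+1}$ and $4w$.

This takes $O(\Lambda\lambda(1+w/S))$ observations of signal-to-noise ratio at most $S$. The nodes are at distance at least $c/\lambda^2$ from the ends of their edge.

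**Lemma 8.** *Let $A_W$ be the matrix $A$ of a single wire, and let $a\ne b$ be tips. Then $-(A_W^{-1})_{ab}\ge c/(\Lambda\lambda^d)$.*

**Proof.** The posterior covariance of the observed functionals is $I-A_W^{-1}$. So the left side is the posterior covariance of $f(a)$ and $f(b)$.

*The difference has small variance.* Derivatives along an axis satisfy $|\partial^ig|\le2^i\sqrt{i!}\,\|g\|_k$. By Taylor's theorem, the quadrature rule on an edge therefore recovers the increment of $g$ from its derivative within $e^{-\lambda}\|g\|_k$. For the process $f$, this error has standard deviation at most $e^{-\lambda}$.

The quadrature weights are positive and sum to one. Summing the noisy rules along a path from $a$ to $b$ gives an estimator of $f(b)-f(a)$. The posterior variance is at most its mean squared error, so

$$\operatorname{Var}(f(a)-f(b)\mid y)\le(\Lambda e^{-\lambda})^2+\frac\Lambda w\le\frac{2}{\Lambda\lambda^{d+1}}.$$

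*Each value has larger variance.* We use the variational formula

$$\operatorname{Var}(f(a)\mid y)=\sup_g\frac{g(a)^2}{\|g\|_k^2+\sum_i(\mathcal L_ig)^2}.$$

Let $U$ be the $\lambda$-neighborhood of the wire, and take $g=\pi^{-d/2}\,1_U*k$. Then $\|g\|_k^2\le\operatorname{vol}U\le C\Lambda\lambda^d$. On the wire, $|g-1|$ and $|\nabla g|$ are at most $Ce^{-\lambda^2/2}$, so $\sum_i(\mathcal L_ig)^2\le5$. Both posterior variances are thus at least $c'/(\Lambda\lambda^d)$.

The claim follows from $2\operatorname{Cov}(X,Y)=\operatorname{Var}X+\operatorname{Var}Y-\operatorname{Var}(X-Y)$. ∎

**Proof of the converse in Theorem 2.** For large $R$, take $\lambda\asymp\log^2R$. Place $R^{d-1}$ parallel straight wires of length $4R\lambda$ on a grid of spacing $\lambda$, with tips at both ends. A cube $\mathcal Q$ of side $R\lambda$ contains all left tips, and the right tips lie outside $2\mathcal Q$. We have

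$$R^{d-1}\le n\le R^d(1+R^2/S)\lambda^{O(1)},\qquad\text{so}\qquad r(n)\le R^{d-1}\lambda^{O(1)}.$$

The part of $A$ that couples different wires has norm at most $R^{O(1)}e^{-\lambda^2/2}$. Up to this error, the submatrix of $A^{-1}$ between left and right tips is diagonal. By Lemma 8, its $R^{d-1}$ diagonal entries have modulus at least $R^{-2}$. ∎

### D.2 Proof of Theorem 4

Reading cycle counts from the power series of a log-determinant is an idea of Musco et al. (2018). The layout below is in the spirit of Kolmogorov and Barzdin (1967). In this proof, constants may depend on $\kappa$.

**Step 1: a layered graph of bounded degree.** By color coding (Alon et al., 1995), it suffices to treat $O(\log m)$ graphs with $\kappa$ vertex classes, in which every edge leads from one class to the next, cyclically.

Replace each vertex by a binary in-tree and a binary out-tree with a common root. Give all trees the same depth $t=O(\log m)$, a multiple of three, allowing nodes with a single child. Each original edge becomes a common leaf of an out-tree and an in-tree.

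The resulting graph $H$ has $O(m\log m)$ vertices, degree at most four, and $\tau=2\kappa t$ cyclically ordered layers. It has a directed $\tau$-cycle exactly when the layered graph has a $\kappa$-cycle. Since $\tau$ is even, $H$ is bipartite.

**Step 2: a lattice drawing.** Let $R\geq4$ be the smallest power of two with $R^{d-1}\ge4|V(H)|$. Take a bottom and a top copy of the array $\{1,\dots,R\}^{d-1}$. Give each vertex four consecutive ports, in the bottom array for even layers and in the top array for odd layers.

The edges of $H$ define a partial matching of ports, which we extend to a permutation. By Beneš (1965), this permutation is a product of $O(\log R)$ permutations, each of which changes only one fixed coordinate. The factors are computable in near-linear time.

Place port $x$ at $3x$, and use the last coordinate of $\mathbb Z^d$ as height. A factor that changes the first coordinate is drawn in a slab of height $R+1$. The path from $x$

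1. rises to height $x_1$ and steps by $e_2$,
2. runs along $e_1$ to its new first coordinate and steps by $e_2$ again,
3. rises to height $R+1$ and returns by $-2e_2$.

These paths are vertex-disjoint. The other factors are drawn in the same way, since $d\ge3$ provides a transverse horizontal direction.

Stack the slabs and keep the paths that represent edges of $H$. Join the ports of each vertex one unit below the bottom array or one unit above the top array. Every edge of $H$ is now a lattice path of length $O(R\log R)$.

**Step 3: the regression instance.** Take $\lambda\asymp\log^2m$ and $D=\lambda^4$, and dilate the drawing by $2D\lambda$. From the middle of the last lattice edge of each path, remove an open gap of length $D$. Declare the ends of the gaps to be tips.

This leaves one wire for each vertex of $H$, of length at most $\Lambda=R\lambda^{O(1)}$. The number of observations is

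$$mR\,(1+R^2/S)\,\lambda^{O(1)},\qquad\text{where } R\le m^{1/(d-1)}\lambda^{O(1)}.$$

By the definition of $\theta$, there is an $N=m^{1/\theta}\lambda^{O(1)}$ for which this count is at most $N$ when $S=N^\sigma$. Pad the instance to size $N$ with observations whose coefficients vanish, and set $y=0$.

Sites on different wires are at distance at least $D\lambda$, unless they lie on the same dilated lattice edge, on opposite sides of a gap. Delete the entries of $A$ between such distant sites. This changes the log-determinant of each principal submatrix by at most $m^{O(1)}e^{-D^2\lambda^2/2}$, which is below $e^{-(\tau+1)D^2}$.

Across a gap, the two tips are at distance $D$, and all other pairs of sites are at distance at least $D+c/\lambda^2$. The remaining matrix therefore has the form

$$A_\circ+e^{-D^2}(F+F').$$

Here $A_\circ$ is block diagonal over the wires, $F$ is the adjacency matrix of the matching of opposite tips, and

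$$\|F\|\le1,\qquad\|F'\|\le m^{O(1)}e^{-c\lambda^2}.$$

With $G=A_\circ^{-1}$, which has norm at most one, its log-determinant is

$$\log\det A_\circ+\sum_{i\ge1}\frac{(-1)^{i-1}}{i}\,e^{-iD^2}\operatorname{tr}\big[(G(F+F'))^i\big]. \tag{11}$$

Expanded into blocks, the $i$-th trace is a sum over the closed walks of length $i$ in the undirected graph underlying $H$.

**Step 4: isolating the cycles.** Mark the layers $0$, $\tau/3$ and $2\tau/3$. For each set $\mathcal U$ of marked layers, let $A^{\mathcal U}$ be the matrix of the instance without the wires in those layers. Eight likelihood evaluations give

$$\mathcal D=\sum_{\mathcal U}(-1)^{|\mathcal U|}\log\det A^{\mathcal U}.$$

In this alternating sum, the first term of (11) cancels. So does every walk that misses a marked layer.

A closed walk that visits all three marked layers and has winding number zero around the layers has length at least $4\tau/3$. Any other closed walk has length at least $\tau$, with equality exactly when it traverses a directed $\tau$-cycle forwards or backwards. Each such cycle gives $2\tau$ walks.

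For a vertex $v$ on a cycle, let $a_v\neq b_v$ be the two tips that the cycle uses. The terms of length $\tau$ that contain $F'$ contribute at most $8N2^\tau\|F'\|e^{-\tau D^2}$. All longer walks contribute at most $16N(2e^{-D^2})^{\tau+1}$. Therefore

$$-e^{\tau D^2}\mathcal D=2\sum_{\text{directed }\tau\text{-cycles}}\ \prod_v\left(-G_{a_vb_v}\right)+O(e^{-c'\lambda^2}).$$

By Lemma 8, every product is positive and at least $m^{-O(\tau)}=e^{-O(\lambda)}$. This dominates the error term. Likelihoods with accuracy $\epsilon=e^{-(\tau+1)D^2}$ thus decide whether a cycle exists.

For these instances, $L=(\log m)^{O(1)}$. The total time is therefore $N^\beta(\log m)^{O(1)}=m^{\beta/\theta}(\log m)^{O(1)}$.

Finally, (9) and (10) reduce the likelihood at $y=0$ to $\tilde O(1)$ computations of all posterior variances, with no larger $S$. So the same conclusion holds for the variances. ∎
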